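\documentclass{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title[The Learnability of Uncalibrated Quantum Devices]{The Learnability of Uncalibrated Quantum Devices\\ under Independent Random Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

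\begin{abstract}
At fixed accuracy, a two-outcome measurement in dimension $d$ can be learned from $O(d)$ known states, and a state from $O(\log d)$ known measurements. We ask what remains of these bounds when no part of the experiment is known. A device with $L$ stages prepares one of $X$ unknown states, applies a sequence of unknown channels, and ends with one of $Y$ unknown two-outcome measurements. Let $G$ be the number of channel choices, summed over the stages. The settings of different stages are drawn independently from arbitrary unknown distributions, and each run returns one bit.

We prove that
\[
\operatorname{poly}(L/\epsilon)\cdot\big(X\log d+G\,d\log d+Yd\big)
\]
runs suffice to predict the outcome probability on fresh settings with root-mean-square error $\epsilon$. For fixed $L$ and fixed $\epsilon\le1/8$ this is optimal up to a constant when $X\ge d$ and $Y\ge\log_2d$, and the lower bound is attained by classical devices. In this regime a gate with about $d^4$ parameters costs $\Theta(d\log d)$ runs. The proof describes the device through overlaps between its states, which are nonnegative and can therefore be sparsified. For devices that also emit intermediate outcomes, under any known adaptive control, we show that the cost of learning the transcript distribution is at most quadratic in $d$ up to a logarithm, and polynomial in the other parameters. The exponent two is then necessary. All bounds concern sample complexity; we do not claim efficient running time.
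\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\emph{Statistical learning theory} separates two tasks: identifying an unknown object, and predicting its behaviour on typical inputs. The cost of the first is usually set by the number of parameters. The cost of the second is set by the effective size of the hypothesis set at the required accuracy, and this can be far smaller.

The difference is large in \emph{quantum information processing}. A state and a two-outcome measurement on $\mathbb{C}^d$ each have about $d^2$ parameters. Aaronson (2007) \cite{Aar07} showed that $O(\log d)$ random measurements suffice to predict a state at fixed accuracy. Cheng, Hsieh and Yeh (2015) \cite{CHY15} solved the dual problem. They proved that the fat-shattering dimension of two-outcome measurements is $O(d/\epsilon^2)$, and proposed learning as a cheaper substitute for detector tomography.

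Each of these theorems assumes knowledge of the objects that the other one learns. The measurement is learned from states with known density matrices, and the state from measurements with known operators. A laboratory that is characterising a new device has neither, and it also has unknown gates in between. Self-consistent tomography and gate set tomography \cite{Mer13,Nie21} were introduced to break this circle. They fit all operations at once, using about $d^4$ parameters per gate. It is natural to ask whether prediction is still cheaper than tomography when nothing is calibrated.

Huang, Flammia and Preskill (2022) \cite{HFP22} formalised prediction for devices whose operations are all unknown. Their efficient bound holds for every circuit of a given length, but it assumes that spanning sets of states and effects have already been found, and it does not display the dependence on $d$. Brieger, Roth and Kliesch (2023) \cite{BRK23} fit gates of low Kraus rank to random sequences. The generalisation bounds of Caro and Datta (2020) \cite{CD20} and Caro \emph{et al.}\ (2022) \cite{Car22} count parameters, which gives order $d^4$ for a channel and $d^2$ for a unitary. Raza \emph{et al.}\ (2024) \cite{Raz24} study the prediction of a channel placed between known operations. Without gates, the problem concerns the prepare-and-measure tables of Stark and Harrow \cite{SH14}. For $X$ states and $Y$ measurements, the max-norm bound of Srebro and Shraibman \cite{SS05} then gives $O((X+Y)d)$ samples, so that the logarithmic cost of a state is lost. We know of no earlier bound that is nearly linear in $d$ for an unknown gate between unknown states and measurements.

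One cannot simply add the bounds for the separate components. A short description of a measurement is accurate only on a given ensemble of states, and it is decoded using those states. A short description of a state refers in the same way to the measurements. Writing out just $d$ pure states, in order to start the process, already takes of order $d^2$ bits.

\subsection{Contributions of this work}

We address two questions.

\medskip
\textbf{How many runs are needed to predict a device with no known component?}
Consider a device of dimension $d$ with $L$ stages. It has $X$ preparations at the first stage, $Y$ two-outcome measurements at the last, and a total of $G$ gates at the stages in between. A gate that is available at several stages is counted once for each. Put
\begin{equation}\label{eq:H}
H:=X\log d+G\,d\log d+Yd .
\end{equation}
Assume that the settings of different stages are independent. We prove that $\operatorname{poly}(L/\epsilon)\cdot H$ single-shot runs give root-mean-square error $\epsilon$ on fresh settings from the same distribution (Theorems \ref{theo:entropy} and \ref{theo:sample}). The learner need not know that distribution. No assumption is made on Kraus rank, noise, conditioning or closeness to ideal operations. If $X\ge d$, $Y\ge\log_2d$ and $\epsilon\le1/8$, then $\Omega(H/(L\epsilon^2))$ runs are necessary even for classical devices with $d$ states (Proposition \ref{prop:lower}).

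In this range, for fixed $L$ and $\epsilon$, the sample complexity is therefore $\Theta(H)$. A state costs $\log d$ and a measurement costs $d$, just as when the rest of the experiment is known. A gate costs $d\log d$, the description length of a function from $d$ points to $d$ points.

The proof never describes a state or a gate. After each stage we keep $O(d)$ of the states that the device can produce, for fixed $L$ and $\epsilon$, and record only suitably normalised overlaps with them. These overlaps form contractions with \emph{nonnegative entries}. Such matrices have sparse approximations in operator norm, and this reduces the description length from quadratic to nearly linear.

\medskip
\textbf{How many runs are needed if the device also reports intermediate outcomes?}
Now every stage is an unknown instrument, and any known adaptive rule may choose the settings. We show that the distribution of the transcript can be learned in total variation from a number of runs that is $O(d^2\log d)$ in the dimension, and polynomial in $L$, the alphabet sizes and $1/\epsilon$ (Theorem \ref{theo:instrument}). The exponent two is necessary already for classical devices with binary outcomes and $L=2\lfloor\log_2d\rfloor$ (Proposition \ref{prop:lower2}). In particular, our first result does not extend to full transcripts.

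\medskip
These results bear on two neighbouring subjects.

\medskip
\textbf{Hidden Quantum Markov Models.}
Sources with a $d$-dimensional quantum memory \cite{MBW10} have of order $d^4$ parameters per output symbol. The learning guarantees in \cite{Fan23,Lum26} depend on conditioning or observability assumptions. Theorem \ref{theo:instrument} needs neither, and is quadratic in $d$ up to a logarithm, but it gives no efficient algorithm.

\medskip
\textbf{Neural Networks.}
Cheng, Hsieh and Yeh represent a measurement as a perceptron with $d^2$ weights. Under independent settings, our construction approximates a whole device in mean square by a linear network with $d\cdot\operatorname{poly}(L/\epsilon)$ nonzero weights per operation (Corollary \ref{coro:network}).

\medskip
Several ingredients are borrowed. The normalisation of overlaps is that of the pretty good measurement \cite{HW94,BK02}; a related R\'enyi quantity controls generalisation for known states in \cite{BPP21}. The sparsification theorem is due to Batson, Spielman and Srivastava \cite{BSS12}, in the form given by Cohen, Nelson and Woodruff \cite{CNW16}. Interpolating from selected states is a version of the ridge Nystr\"om method \cite{AM15}, and squared errors are added over stages as for tensor trains \cite{Ose11}. Random reduction of Kraus rank appears in Lancien and Winter \cite{LW17}.

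Section \ref{sec:background} collects the tools that we cite, and Section \ref{sec:framework} sets up the model. The main theorem and its lower bound are proved in Section \ref{sec:main}. Section \ref{sec:instrument} treats intermediate outcomes, and Section \ref{sec:network} gives the network representation. Section \ref{sec:conclusions} lists what remains open.

\begin{notation}
We write $\mathbb{M}_d$ for the real Euclidean space of Hermitian $d\times d$ matrices, with inner product $\langle A,B\rangle=\Tr(AB)$, and we assume $d\ge2$. An \emph{effect} is an $E\in\mathbb{M}_d$ with $0\preceq E\preceq I$. A \emph{channel} $\Phi$ is a completely positive trace-preserving map; its adjoint $\Phi^*$ sends effects to effects. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. A scalar added to an operator stands for that multiple of the identity. For a function $f$ and a distribution $\mu$ we put $\|f\|_\mu=(\Ex_\mu f^2)^{1/2}$. Logarithms are natural unless a base is shown. The letters $C,c$ and the symbols $\lesssim,\gtrsim$ refer to absolute positive constants.
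\end{notation}

\section{Background of Statistical Learning Theory}\label{sec:background}

\subsection{Covering Numbers and Sample Complexity}

An \emph{$\epsilon$-cover} of a class is a set that contains a point within distance $\epsilon$ of each member. The logarithm of the least size of such a set is the \emph{entropy number}. Two standard results turn covers into learners. The first is proved in Appendix \ref{app:ls} for completeness.

\begin{prop}[Least Squares]\label{prop:ls}
Let $(a_i,o_i)_{i\le n}$ be independent copies of $(a,o)$, where $a\sim\mu$, $o\in[0,1]$ and $f_0(a)=\Ex[o\mid a]$. Let $\hat f$ minimise $\sum_i(h(a_i)-o_i)^2$ over a finite class $\mathcal{N}$ of $[0,1]$-valued functions $h$. With probability at least $1-\delta$,
\[
\|\hat f-f_0\|_\mu^2\le3\min_{h\in\mathcal{N}}\|h-f_0\|_\mu^2+\frac{C\log(2|\mathcal{N}|/\delta)}{n}.
\]
\end{prop}

\begin{prop}[Minimum Distance Estimate {\cite{Yat85}, \cite[Chapter 6]{DL01}}]\label{prop:yatracos}
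Let $\mathcal{P}$ be a finite set of distributions on a finite set. From $n$ independent samples of any distribution $p$, one can select $\hat p\in\mathcal{P}$ such that, with probability at least $1-\delta$,
\[
\|\hat p-p\|_{\ell_1}\le3\min_{p'\in\mathcal{P}}\|p'-p\|_{\ell_1}+C\sqrt{\frac{\log(2|\mathcal{P}|/\delta)}{n}}.
\]
\end{prop}

\subsection{Spectral Sparsification}

We use the stable-rank form of the Batson--Spielman--Srivastava theorem.

\begin{theo}[Cohen, Nelson and Woodruff {\cite[Section 4]{CNW16}}]\label{theo:cnw}
There is a constant $C_0\ge1$ with the following property. Let $k\ge1$ and $0<\theta<1/2$. Let $v_1,\dots,v_N$ be vectors in a real Euclidean space with $\sum_rv_rv_r^\T\preceq I$ and $\sum_r\|v_r\|^2\le k$. Then there are weights $c_r\ge0$, at most $C_0k/\theta^2$ of them nonzero, such that
\[
\Big\|\sum_rc_rv_rv_r^\T-\sum_rv_rv_r^\T\Big\|\le\theta .
\]
\end{theo}

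\section{The Framework for Learning Uncalibrated Devices}\label{sec:framework}

\subsection{Devices as Functions of Their Settings}

Fix $L\ge2$ and nonempty finite sets of settings $\A_1,\dots,\A_L$. Put
\[
X=|\A_1|,\qquad G=\sum_{t=2}^{L-1}|\A_t|,\qquad Y=|\A_L| ,
\]
and let $H$ be as in \eqref{eq:H}.

\begin{defn}[Uncalibrated Device]
A \emph{device} of dimension $d$ consists of states $\rho_x$ for $x\in\A_1$, channels $\Phi_{t,g}$ for $1<t<L$ and $g\in\A_t$, and effects $E_y$ for $y\in\A_L$, all on $\mathbb{C}^d$. Its \emph{response} is
\[
f(a_1,\dots,a_L)=\Tr\big[E_{a_L}\,\Phi_{L-1,a_{L-1}}\circ\dots\circ\Phi_{2,a_2}(\rho_{a_1})\big].
\]
The hypothesis set $\F_d$ is the class of all such responses.
\end{defn}

A \emph{product design} is a distribution $\mu=\mu_1\otimes\dots\otimes\mu_L$ on the settings. In one \emph{run}, settings $a\sim\mu$ are drawn, and the device returns a bit that equals $1$ with probability $f(a)$. Runs are independent. The learner knows $d$ and the sets $\A_t$, and sees the settings and the bits. It must output a function $\hat f$ for which $\|\hat f-f\|_\mu$ is small.

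\subsection{Families of States as Nonnegative Contractions}

A \emph{family} is a list $\sigma=(\sigma_1,\dots,\sigma_N)$ of positive semidefinite matrices in $\mathbb{M}_d$ such that
\begin{equation}\label{eq:mass}
\sum_r(\Tr\sigma_r)^2\le1 .
\end{equation}
For example, an ensemble of states $\rho_r$ with probabilities $p_r$ gives the family $\sigma_r=\sqrt{p_r}\,\rho_r$. For an effect $E$ we write
\[
\sigma(E):=\big(\Tr(E\sigma_r)\big)_{r\le N}\in\R^N .
\]
By \eqref{eq:mass}, $\|\sigma(E)\|\le1$. Define
\[
\Omega=\sum_r(\Tr\sigma_r)\,\sigma_r,\qquad
\varphi_r=\Omega^{-1/4}\sigma_r\Omega^{-1/4},\qquad
\widetilde E=\Omega^{1/4}E\,\Omega^{1/4},
\]
where negative powers are taken on the support of $\Omega$. Let $S:\mathbb{M}_d\to\R^N$ be the map $(SZ)_r=\langle\varphi_r,Z\rangle$.

\begin{lemm}\label{lemm:geometry}
Every family has the following properties.
\begin{itemize}
\item[(i)] For every effect $E$, we have $S\widetilde E=\sigma(E)$ and $\|\widetilde E\|_2\le1$.
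\item[(ii)] $\langle\varphi_r,\varphi_{r'}\rangle\ge0$ for all $r,r'$.
\item[(iii)] $\|S\|\le1$ and $\sum_r\|\varphi_r\|_2^2\le d$.
\end{itemize}
\end{lemm}

\begin{proof}
The support of each $\sigma_r$ lies in that of $\Omega$, so $\langle\varphi_r,\widetilde E\rangle=\Tr(E\sigma_r)$. Since $0\preceq\widetilde E\preceq\Omega^{1/2}$, we have $\|\widetilde E\|_2^2\le\Tr\Omega\le1$. This proves (i). Part (ii) holds because each $\varphi_r$ is positive semidefinite.

For (iii), discard the indices with $\sigma_r=0$, which give zero rows of $S$. Let $\Gamma=SS^\T$ and $u_r=\Tr\sigma_r>0$. Then $S^\T u=\Omega^{1/2}=\widetilde I$, so $\Gamma u=u$ by (i). By (ii), every vector $z$ satisfies
\[
z^\T\Gamma z\le\frac12\sum_{r,r'}\Gamma_{rr'}\Big(z_r^2\frac{u_{r'}}{u_r}+z_{r'}^2\frac{u_r}{u_{r'}}\Big)=\|z\|^2 .
\]
Hence $\|S\|\le1$. Finally, Cauchy--Schwarz and $\sigma_r^2\preceq u_r\sigma_r$ give
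\[
\|\varphi_r\|_2^2=\Tr\big[(\sigma_r\Omega^{-1/2})^2\big]\le\Tr(\sigma_r^2\Omega^{-1})\le u_r\Tr(\sigma_r\Omega^{-1}).
\]
The sum of the right-hand sides is $\Tr(\Omega\Omega^{-1})\le d$.
\end{proof}

\subsection{The Justification of the Model}

The settings are only labels, so the model attaches no trusted operator to anything the learner can do. Independent settings are available whenever an experimenter chooses each operation with fresh randomness. The model includes a fixed gate set used at every stage, and it also allows the noise of a gate to depend on its position. An environment that retains information during one run can be included in $d$. The same hypothesis set describes quantum automata and recurrent classifiers that read $L$ independent symbols once. If the true response lies outside $\F_d$, Theorem \ref{theo:sample} still applies, with an additional error proportional to its distance from $\F_d$.

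\section{Learning Uncalibrated Devices}\label{sec:main}

\subsection{The Entropy Number}\label{sec:entropy}

The main result is that one small set covers $\F_d$ under all product designs.

\begin{theo}[Entropy Number for Uncalibrated Devices]\label{theo:entropy}
Let $0<\epsilon\le1/2$. There is a finite class $\mathcal{N}_\epsilon$ of $[0,1]$-valued functions with
\[
\log|\mathcal{N}_\epsilon|\lesssim\frac{L^7}{\epsilon^6}\log\Big(\frac L\epsilon\Big)\cdot\big(X\log d+G\,d\log d+Yd\big)
\]
such that, for every $f\in\F_d$ and every product design $\mu$, some $h\in\mathcal{N}_\epsilon$ satisfies $\|f-h\|_\mu\le\epsilon$.
\end{theo}

The argument has three steps. We first show that entrywise nonnegative contractions have small covers in operator norm. We then show that the statistics of any family can be recovered from those of a small reweighted subfamily, by a linear map taken from a short list that does not depend on the family. Finally we apply this after each stage. The recovery maps amplify earlier errors by only $1+O(1/L)$, which keeps the dependence on $L$ polynomial.

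\begin{lemm}[Covering Nonnegative Contractions]\label{lemm:nonneg}
Let $N\ge m\ge1$ and $0<\kappa\le1/2$. There is a set $\mathcal{M}(N,m,\kappa)$ of real $N\times m$ matrices, each with $O(N/\kappa^2)$ nonzero entries, such that
\[
\log|\mathcal{M}(N,m,\kappa)|\lesssim\frac N{\kappa^2}\log\frac m\kappa ,
\]
and every $N\times m$ matrix $Q$ with nonnegative entries and $\|Q\|\le1$ is within $\kappa$ of this set in operator norm.
\end{lemm}

\begin{proof}
Let $B=\left(\begin{smallmatrix}0&Q\\Q^\T&0\end{smallmatrix}\right)$, and let $\mathbf{1}$ be the all-ones vector. The vector
\[
w=(2-B)^{-1}\mathbf{1}=\sum_{\ell\ge0}2^{-\ell-1}B^\ell\mathbf{1}
\]
has positive entries and satisfies $Bw\le2w$ entrywise. Regard the row indices $i$ and column indices $j$ of $Q$ as disjoint coordinates of $\R^{N+m}$, with standard basis vectors $\mathbf{e}_i$ and $\mathbf{e}_j$. Put
\[
v_{ij}=\tfrac12\sqrt{Q_{ij}}\Big(\sqrt{w_j/w_i}\;\mathbf{e}_i+\sqrt{w_i/w_j}\;\mathbf{e}_j\Big).
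\]
Then $\sum_{ij}v_{ij}v_{ij}^\T=(D+B)/4$, where $D$ is diagonal with entries $(Bw)_\ell/w_\ell\in[0,2]$. This sum has norm at most $3/4$ and trace at most $(N+m)/2\le N$.

Apply Theorem \ref{theo:cnw} with $k=N$ and $\theta=\kappa/8$, and look at the upper right block. The matrix $Q'=(c_{ij}Q_{ij})$ has nonnegative entries and satisfies $\|Q'-Q\|\le\kappa/2$. Its support lies in a set of exactly
\[
s=\min\big\{Nm,\lceil64C_0N/\kappa^2\rceil\big\}\ge N
\]
positions. Round its entries down to multiples of $\eta=\kappa/(2\sqrt s)$. This changes $Q'$ by at most $\kappa/2$ in Hilbert--Schmidt norm, so the rounded matrix is within $\kappa$ of $Q$.

Let $\mathcal{M}(N,m,\kappa)$ consist of all matrices obtained in this way. There are $\binom{Nm}{s}\le(\eu m)^s$ sets of positions. The entries of $Q'$ sum to at most $\sqrt s\,\|Q'\|_2\le2\sqrt{sm}$. In units of $\eta$, the rounded entries are therefore $s$ nonnegative integers with sum at most $4s\sqrt m/\kappa$. There are at most $\big(\eu(1+4\sqrt m/\kappa)\big)^s$ such lists. Multiplying the two counts proves the lemma.
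\end{proof}

Nonnegativity is essential here. At small constant accuracy, the set of all $N\times m$ contractions has entropy number of order $Nm$.

\begin{prop}[Interpolation from a Small Family]\label{prop:step}
Let $0<\tau\le1$, $0<\theta\le1/4$ and $N\ge1$. Put
\[
\kappa=\theta\tau,\qquad m=\min\big\{N,\lceil C_0d/(\tau\theta^2)\rceil\big\}.
\]
For every family $\sigma$ of length $N$, there are a family $\sigma'$ of length $m$ and matrices $\widehat Q\in\mathcal{M}(N,m,\kappa)$ and $\widehat P\in\mathcal{M}(m,m,\kappa)$ with the following properties. The matrix $\widehat P+\tau$ is invertible, and $W=\widehat Q(\widehat P+\tau)^{-1}$ satisfies
\begin{equation}\label{eq:step}
\|\sigma(E)-Wz\|^2\le(1+8\theta)^2\big(\|\sigma'(E)-z\|^2+\tau\big)
\end{equation}
for every effect $E$ and every $z\in\R^m$.
\end{prop}

\begin{proof}
(i) \emph{Choice of $\sigma'$.}
Use the notation of Lemma \ref{lemm:geometry}. The operator $V=S^\T S=\sum_r\varphi_r\varphi_r^\T$ on the Euclidean space $\mathbb{M}_d$ satisfies $V\preceq I$ and $\Tr V\le d$. Hence the vectors $(V+\tau)^{-1/2}\varphi_r$ meet the hypotheses of Theorem \ref{theo:cnw} with $k=d/\tau$. We obtain weights $c_r\ge0$, supported in a set $J$ of exactly $m$ indices, such that $V_c=\sum_rc_r\varphi_r\varphi_r^\T$ obeys
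\begin{equation}\label{eq:sandwich}
-\theta(V+\tau)\preceq V_c-V\preceq\theta(V+\tau).
\end{equation}
Put $\beta=1+2\theta$. For $j\in J$ let $\sigma'_j=\sqrt{c_j/\beta}\,\sigma_j$, and let $S':\mathbb{M}_d\to\R^m$ have rows $\sqrt{c_j/\beta}\,\varphi_j$. Then
\[
S'\widetilde E=\sigma'(E),\qquad V':=S'^\T S'=V_c/\beta ,
\]
where $\widetilde E$ is still defined by the original family $\sigma$.

The upper bound in \eqref{eq:sandwich} gives $V'\preceq I$. Thus $\|S'\|\le1$ and $\|\sigma'(I)\|\le\|\widetilde I\|_2\le1$, so $\sigma'$ is a family. The lower bound gives $V'+\tau\succeq(V_c+\tau)/\beta\succeq(1-\theta)V/\beta$. Since $(1-\theta)\beta\ge1$, we conclude that
\begin{equation}\label{eq:dominate}
V\preceq\beta^2(V'+\tau).
\end{equation}

(ii) \emph{Interpolation with exact overlaps.}
Let $Q=SS'^\T$ and $P=S'S'^\T$. Both are contractions, and both have nonnegative entries by Lemma \ref{lemm:geometry}(ii). Define
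\[
W_0=Q(P+\tau)^{-1}=S(V'+\tau)^{-1}S'^\T,\qquad Z_0=\sqrt\tau\,S(V'+\tau)^{-1}.
\]
Direct multiplication, followed by \eqref{eq:dominate}, gives
\begin{equation}\label{eq:exact}
S=W_0S'+\sqrt\tau Z_0,\qquad
W_0W_0^\T+Z_0Z_0^\T=S(V'+\tau)^{-1}S^\T\preceq\beta^2I .
\end{equation}
The second relation says that the block operator $(W_0\ \ Z_0)$ has norm at most $\beta$.

(iii) \emph{Interpolation with sparse overlaps.}
By Lemma \ref{lemm:nonneg}, choose $\widehat Q$ and $\widehat P$ within $\kappa$ of $Q$ and $P$. Write
\[
\widehat P+\tau=(P+\tau)(I+U),\qquad U=(P+\tau)^{-1}(\widehat P-P).
\]
Since $P\succeq0$, we have $\|U\|\le\kappa/\tau\le1/4$. So $\widehat P+\tau$ is invertible, and
\[
W-W_0=\big[(\widehat Q-Q)-W_0(\widehat P-P)\big]\,(I+U)^{-1}\,(P+\tau)^{-1}.
\]
The first two factors have norms at most $3\kappa$ and $4/3$. Also $\|(P+\tau)^{-1}\|\le1/\tau$ and
\[
\|(P+\tau)^{-1}S'\|\le\max_{x\ge0}\frac{x}{x^2+\tau}=\frac1{2\sqrt\tau}.
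\]
Therefore
\begin{equation}\label{eq:perturb}
\|W-W_0\|\le4\theta,\qquad\|(W-W_0)S'\|\le2\theta\sqrt\tau .
\end{equation}

Fix $E$ and $z$, and put $\Delta=\sigma'(E)-z=S'\widetilde E-z$. The first identity in \eqref{eq:exact} yields
\[
\sigma(E)-Wz=\big(W_0\Delta+Z_0\sqrt\tau\,\widetilde E\big)+(W-W_0)\Delta-(W-W_0)S'\widetilde E .
\]
Recall that $\|\widetilde E\|_2\le1$. By \eqref{eq:exact} and \eqref{eq:perturb}, the norms of the three terms are at most $\beta$, $4\theta$ and $2\theta$ times $(\|\Delta\|^2+\tau)^{1/2}$. Their sum gives \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:entropy}]
Fix a device with response $f$, and a product design $\mu$. Set
\begin{equation}\label{eq:parameters}
\theta=\frac1{16L},\qquad\tau=\frac{\epsilon^2}{8L},\qquad\kappa=\theta\tau,\qquad
m_*=\Big\lceil\frac{C_0d}{\tau\theta^2}\Big\rceil\lesssim\frac{dL^3}{\epsilon^2}.
\end{equation}
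Let $m_0=1$. For $1\le t<L$, let $N_t=m_{t-1}|\A_t|$ and $m_t=\min\{N_t,m_*\}$. These numbers depend on neither the device nor $\mu$.

(i) \emph{Rounding the design.}
Let $\nu_t$ be the distribution on $\A_t$ proportional to the positive integers $\lfloor L|\A_t|\mu_t(g)\rfloor+1$. Their sum is at most $(L+1)|\A_t|$. Hence $\mu_t\le(1+1/L)\nu_t$, and the product $\nu=\nu_1\otimes\dots\otimes\nu_L$ satisfies
\begin{equation}\label{eq:design}
\mu\le\eu\,\nu .
\end{equation}
The number of possible $\nu_t$ is at most $\binom{(L+1)|\A_t|}{|\A_t|}\le(\eu(L+1))^{|\A_t|}$.

(ii) \emph{Construction of the approximation.}
View a preparation as a channel with one-dimensional input, $\Phi_{1,x}(\lambda)=\lambda\rho_x$. Let $\sigma'^{(0)}$ be the list consisting of the scalar $1$. For $t=1,\dots,L-1$ in turn, define
\[
\sigma^{(t)}_{(g,j)}=\sqrt{\nu_t(g)}\;\Phi_{t,g}\big(\sigma'^{(t-1)}_j\big),\qquad g\in\A_t,\quad j\le m_{t-1}.
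\]
The maps preserve positivity and trace, and $\nu_t$ sums to one, so $\sigma^{(t)}$ is a family of length $N_t$. Proposition \ref{prop:step} supplies the next family $\sigma'^{(t)}$ and an $N_t\times m_t$ matrix $W_t=\widehat Q_t(\widehat P_t+\tau)^{-1}$. Let $W_t[g]$ be the $m_{t-1}\times m_t$ block formed by the rows $(g,j)$, and put
\[
M_t[g]=\nu_t(g)^{-1/2}\,W_t[g].
\]

Fix in advance a $\sqrt\tau$-cover of the unit ball of $\R^{m_{L-1}}$ with at most $(3/\sqrt\tau)^{m_{L-1}}$ points. For each $y\in\A_L$, choose a point $v_y$ of this cover within $\sqrt\tau$ of $\sigma'^{(L-1)}(E_y)$. Define
\begin{equation}\label{eq:hypothesis}
h_0(a_1,\dots,a_L)=M_1[a_1]\,M_2[a_2]\cdots M_{L-1}[a_{L-1}]\,v_{a_L},
\end{equation}
and let $h$ be $h_0$ clipped to $[0,1]$.

(iii) \emph{The error.}
For $0\le t<L$ and a suffix $b=(a_{t+1},\dots,a_L)$, let
\[
E_b=\Phi^*_{t+1,a_{t+1}}\circ\dots\circ\Phi^*_{L-1,a_{L-1}}(E_{a_L}),\qquad
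z_b=M_{t+1}[a_{t+1}]\cdots M_{L-1}[a_{L-1}]\,v_{a_L}.
\]
Each $E_b$ is an effect. Put
\[
D_t=\Ex_b\big\|\sigma'^{(t)}(E_b)-z_b\big\|^2,\qquad b\sim\nu_{t+1}\otimes\dots\otimes\nu_L .
\]
Then $D_{L-1}\le\tau$ and $D_0=\|f-h_0\|_\nu^2$. For $1\le t<L$, the setting at stage $t$ is independent of the later settings $b$. Therefore
\begin{align*}
D_{t-1}&=\Ex_b\sum_{g\in\A_t}\nu_t(g)\big\|\sigma'^{(t-1)}\big(\Phi_{t,g}^*(E_b)\big)-M_t[g]z_b\big\|^2\\
&=\Ex_b\big\|\sigma^{(t)}(E_b)-W_tz_b\big\|^2\\
&\le(1+8\theta)^2(D_t+\tau),
\end{align*}
where the last line is \eqref{eq:step}. Since $(1+8\theta)^2\le\eu^{1/L}$, iteration gives $D_0\le\eu L\tau$. Clipping cannot increase the error, so \eqref{eq:design} implies
\[
\|f-h\|_\mu^2\le\eu^2L\tau\le\epsilon^2 .
\]

(iv) \emph{Counting.}
The function $h$ is determined by the distributions $\nu_t$, the matrices $\widehat Q_t,\widehat P_t$ and the vectors $v_y$. The families do not occur in \eqref{eq:hypothesis} and need not be recorded. Let $\mathcal{N}_\epsilon$ be the set of all $h$ obtained as the device and $\mu$ vary. Since $\sum_tN_t\le X+Gm_*$, Lemma \ref{lemm:nonneg} gives
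\begin{equation}\label{eq:count}
\log|\mathcal{N}_\epsilon|\lesssim\frac{L^4}{\epsilon^4}(X+Gm_*)\log\frac{dL}\epsilon+Ym_*\log\frac L\epsilon+(X+G+Y)\log L .
\end{equation}
Substitute the bound on $m_*$ and use $\log(dL/\epsilon)\lesssim\log d\cdot\log(L/\epsilon)$. This proves the theorem.
\end{proof}

\subsection{The Sample Complexity}

\begin{theo}[Sample Complexity for Uncalibrated Devices]\label{theo:sample}
Let $0<\epsilon\le1/2$ and $0<\delta<1$. Suppose that the settings follow an unknown product design $\mu$, and that the outcome is $1$ with probability $f_0(a)$, for an arbitrary function $f_0$ with values in $[0,1]$. From
\[
n\ge\frac C{\epsilon^2}\left(\frac{L^7}{\epsilon^6}\log\Big(\frac L\epsilon\Big)\,H+\log\frac1\delta\right)
\]
independent runs, least squares over $\mathcal{N}_{\epsilon/4}$ returns a function $\hat f$ such that, with probability at least $1-\delta$,
\[
\|\hat f-f_0\|_\mu\le\sqrt3\inf_{f\in\F_d}\|f-f_0\|_\mu+\epsilon .
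\]
In particular, the error is at most $\epsilon$ when $f_0\in\F_d$.
\end{theo}

\begin{proof}
By Theorem \ref{theo:entropy}, the distance from $f_0$ to $\mathcal{N}_{\epsilon/4}$ exceeds its distance to $\F_d$ by at most $\epsilon/4$. For the stated $n$, the last term in Proposition \ref{prop:ls} is at most $\epsilon^2/4$. Take square roots and note that $\sqrt3/4+1/2<1$.
\end{proof}

\begin{remark}
Three variants follow from the same proof.
\begin{itemize}
\item[(a)] Without gates, so that $L=2$, the bound \eqref{eq:count} reads $X\epsilon^{-4}\log(d/\epsilon)+Yd\,\epsilon^{-2}\log(1/\epsilon)$. The cost per measurement is within a factor $\log(1/\epsilon)$ of the entropy bound in \cite{CHY15}, where the states are known.
\item[(b)] If the states $\rho_x$ and the distribution $\mu_1$ are known, take $\nu_1=\mu_1$ on its support. Then $W_1$ is known too, and the terms containing $X$ disappear from the bounds.
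\item[(c)] If a design is bounded pointwise by $\Lambda\ge1$ times a product design, then $\mathcal{N}_{\epsilon/\sqrt\Lambda}$ is an $\epsilon$-cover for it.
\end{itemize}
\end{remark}

We next show that each of the three terms of $H$ is necessary. Call a device \emph{classical} if its states and effects are diagonal and its gates are stochastic maps on the standard basis.

\begin{prop}[Lower Bound]\label{prop:lower}
Let $X\ge d$, $Y\ge\log_2d$ and $0<\epsilon\le1/8$, and let $\mu$ be the uniform design. Every $\epsilon$-cover of the classical responses in $\F_d$ has size at least $\exp(cH/L)$. Any learner that attains $\|\hat f-f\|_\mu\le\epsilon$ with probability at least $2/3$ for every classical device needs $n\ge cH/(L\epsilon^2)$ runs. This holds even if it chooses the settings of each run adaptively.
\end{prop}

\begin{proof}
Put $k=\lfloor\log_2d\rfloor$ and $\gamma=4\epsilon\le1/2$. Identify $2^k$ of the basis states with the strings in $\{\pm1\}^k$; the remaining basis states will not be used. Choose maps $j:\A_1\to\{\pm1\}^k$ and $i:\A_L\to\{1,\dots,k\}$ whose fibres are as equal in size as possible. Each value has probability at least $2^{-k-1}$ and $1/(2k)$, respectively. To \emph{read bit $i$} of a stored string $w$ means to output $1$ with probability $\frac12+\gamma w_i$.

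Consider three classes of devices, each indexed by an array $s$ of $K$ signs. Gates that are not mentioned leave the basis states unchanged.
\begin{itemize}
\item[(i)] Setting $x$ prepares the string $(s_{x,1},\dots,s_{x,k})$, and setting $y$ reads bit $i(y)$. Here $K=Xk$.
\item[(ii)] This class is used only if $G>0$. Setting $x$ prepares $j(x)$. At a stage $t$ with $1<t<L$ and $|\A_t|\ge G/L$, gate $g$ replaces the string $j$ by $(s_{g,j,1},\dots,s_{g,j,k})$. Setting $y$ reads bit $i(y)$. Here $K=|\A_t|2^kk$.
\item[(iii)] Setting $x$ prepares $j(x)$, and measurement $y$ outputs $1$ on the string $j$ with probability $\frac12+\gamma s_{y,j}$. Here $K=Y2^k$.
\end{itemize}
One of the classes has $K\gtrsim H/L$, and we fix it. Its responses have the form $f_s(a)=\frac12+\gamma s_{\iota(a)}$, where the map $\iota$ does not depend on $s$ and each of its $K$ fibres has probability at least $1/(4K)$.

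Given any function $h$, let $\hat s(h)$ list the signs of the means of $h-\frac12$ on the fibres, with ties broken arbitrarily. Each position at which $\hat s(h)$ differs from $s$ contributes at least $\gamma^2/(4K)$ to $\|h-f_s\|_\mu^2$. So $\|h-f_s\|_\mu\le\epsilon$ forces the two arrays to differ in at most $K/4$ positions. By symmetry and Hoeffding's inequality, the fraction of arrays $s$ for which this holds is at most
\[
p=\min\{1/2,\eu^{-K/8}\}.
\]
This proves the bound on covers.

Now draw $s$ uniformly. Given $s$, the past and the current settings, an outcome has entropy at least $\log2-4\gamma^2$. By the chain rule, the mutual information between $s$ and $\hat f$ is at most $4\gamma^2n$. Success has probability at least $2/3$ under their joint distribution, and at most $p$ under the product of their marginals. Writing $\operatorname{kl}$ for binary relative entropy, data processing gives
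\[
4\gamma^2n\ge\operatorname{kl}\big(\tfrac23\,\big\|\,p\big)\ge\max\Big\{\operatorname{kl}\big(\tfrac23\,\big\|\,\tfrac12\big),\ \frac K{12}-\log2\Big\}\gtrsim K .\qedhere
\]
\end{proof}

\begin{coro}\label{coro:tight}
Fix $L\ge2$ and $0<\epsilon\le1/8$, and let $X\ge d$ and $Y\ge\log_2d$. In the worst case over product designs, both the entropy number of $\F_d$ and its sample complexity at confidence $2/3$ are
\[
\Theta\big(X\log d+G\,d\log d+Yd\big),
\]
with constants depending only on $L$ and $\epsilon$. The same holds for the subclass of classical devices.
\end{coro}

\section{Learning Devices with Intermediate Outcomes}\label{sec:instrument}

We now let every stage produce an outcome, and we drop the independence of the settings. Stage $t$ has a nonempty finite outcome set $\mathcal{O}_t$. For each $g\in\A_t$ it has an unknown \emph{instrument} on $\mathbb{C}^d$, that is, completely positive maps $\Phi_{t,(g,o)}$, $o\in\mathcal{O}_t$, whose sum preserves trace. We start the memory in a fixed pure state $|0\rangle\langle0|$, since any unknown preparation can be absorbed into the first instrument. Put
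\[
R=\sum_{t=1}^L|\A_t||\mathcal{O}_t| .
\]

A \emph{transcript} is a list $w=(w_1,\dots,w_L)$ with $w_t=(g_t,o_t)$. A \emph{controller} chooses $g_t$ with probability $\pi(g_t\mid w_1,\dots,w_{t-1})$. Write $\pi(w)$ for the product of these probabilities. The transcript has distribution
\[
p(w)=\pi(w)q(w),\qquad q(w)=\Tr\big[\Phi_{L,w_L}\circ\dots\circ\Phi_{1,w_1}(|0\rangle\langle0|)\big].
\]
Hidden quantum Markov models correspond to the case $|\A_t|=1$.

\begin{theo}[Sample Complexity with Intermediate Outcomes]\label{theo:instrument}
Let $0<\epsilon\le1/2$ and $0<\delta<1$. For every known controller, the distribution $p$ can be learned to error $\epsilon$ in $\ell_1$, with probability at least $1-\delta$, from
\[
O\left(\frac{Rd^2L^2}{\epsilon^4}\log\frac{Rd}\epsilon+\frac{\log(1/\delta)}{\epsilon^2}\right)
\]
independent transcripts.
\end{theo}

\begin{proof}
We reduce the number of Kraus operators to a value independent of $d$, and then discretise them.

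(i) \emph{Reducing the Kraus rank.}
Let $k=\lceil72L/\epsilon^2\rceil$. For each of the $R$ maps $\Phi(Z)=\sum_\alpha K_\alpha ZK_\alpha^\dagger$, define
\[
\Psi(Z)=\frac1k\sum_{i=1}^kB_iZB_i^\dagger,\qquad B_i=\sum_\alpha\xi_{i\alpha}K_\alpha .
\]
All coefficients $\xi_{i\alpha}$, for all maps, are independent standard complex Gaussians. Thus $\Ex\Psi=\Phi$.

For fixed $F,Z\succeq0$, the number $\Tr(FB_iZB_i^\dagger)$ is a positive semidefinite Hermitian form in these Gaussians. If its eigenvalues are $\lambda_j\ge0$, then its mean is $\sum_j\lambda_j$ and its variance is $\sum_j\lambda_j^2\le(\sum_j\lambda_j)^2$. Hence
\begin{equation}\label{eq:second}
\Ex\big(\Tr[F\Psi(Z)]\big)^2\le(1+1/k)\big(\Tr[F\Phi(Z)]\big)^2 .
\end{equation}
Define $q'$ like $q$, with each $\Phi$ replaced by its $\Psi$. Fix $w$ and integrate out the stages one at a time. At each step the other stages supply positive semidefinite $F$ and $Z$ that are independent of the current stage. So \eqref{eq:second} gives
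\[
\Ex q'(w)=q(w),\qquad\Ex q'(w)^2\le(1+1/k)^Lq(w)^2\le(1+2L/k)\,q(w)^2 .
\]
It follows that
\[
\Ex\sum_w\pi(w)|q'(w)-q(w)|\le\sqrt{2L/k}\le\epsilon/6 .
\]
Moreover, each of the $kR$ matrices $B_i$ has $\Ex\|B_i\|_2^2=\Tr\Phi^*(I)\le d$. By Markov's inequality, there is a realisation for which $\|\pi q'-p\|_{\ell_1}\le\epsilon/2$ and the list of all the $B_i$ lies in the Euclidean ball of radius $r=\sqrt{3kRd}$ in $\mathbb{C}^{kRd^2}$.

(ii) \emph{Discretisation.}
Put $\eta=\epsilon/(4Lr^{2L-1}R^L)$. The ball contains an $\eta$-cover of itself with at most $(3r/\eta)^{2kRd^2}$ points. Each $q'(w)$ is an average of matrix elements of products of $2L$ factors $B_i$ or $B_i^\dagger$, and each factor has norm at most $r$. Moving to a nearest point of the cover therefore changes $q'(w)$ by at most $2Lr^{2L-1}\eta$. Since $\sum_w\pi(w)=\prod_t|\mathcal{O}_t|\le R^L$, it changes $\pi q'$ by at most $\epsilon/2$ in $\ell_1$.

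The possible distributions $p$ thus have an $\epsilon$-cover whose size has logarithm at most
\[
2kRd^2\log(3r/\eta)\lesssim\frac{Rd^2L^2}{\epsilon^2}\log\frac{Rd}\epsilon ,
\]
where we used $L\le R$. Replace each centre by a transcript distribution within $\epsilon$ of it, and discard it if there is none. This gives a $2\epsilon$-cover by probability distributions. Apply Proposition \ref{prop:yatracos} and rescale $\epsilon$ by a constant.
\end{proof}

The following standard example shows that the exponent of $d$ cannot be lowered while the dependence on $L$ and $R$ stays polynomial.

\begin{prop}\label{prop:lower2}
Let $L=2\lfloor\log_2d\rfloor$, $|\A_t|=1$ and $|\mathcal{O}_t|=2$. For $\epsilon$ below an absolute constant, learning the transcript distribution to error $\epsilon$ in $\ell_1$ with probability $2/3$ requires $\Omega(d^2/\epsilon^2)$ transcripts, even for classical instruments.
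\end{prop}

\begin{proof}
Let $k=L/2$. Every distribution on $\{0,1\}^{2k}$ can be generated with a memory of $k$ bits. During the first $k$ stages, store the bits emitted so far and sample the next bit from its conditional distribution. At the end of stage $k$, sample the whole second half conditionally on the first, and overwrite the memory with it. Then emit the stored bits one at a time. Learning an arbitrary distribution on $4^k\ge d^2/4$ points takes $\Omega(4^k/\epsilon^2)$ samples \cite{Can20}.
\end{proof}

\section{The Representation by Sparse Neural Networks}\label{sec:network}

We return to the devices of Section \ref{sec:framework}. By a \emph{switched linear network} we mean a feed-forward network with linear units, in which $a_L$ selects the initial vector and each other setting $a_t$ selects the weight matrix of one layer. Its \emph{size} is the total number of nonzero weights, counting all selectable vectors and matrices. In Bloch coordinates, every device is exactly such a network, with about $d^4$ weights per gate.

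\begin{coro}\label{coro:network}
For every $f\in\F_d$, every product design $\mu$ and every $0<\epsilon\le1/2$, there is a switched linear network of size
\[
(X+Gd+Yd)\cdot\operatorname{poly}(L/\epsilon)
\]
whose output $h$ satisfies $\|f-h\|_\mu\le2\epsilon$.
\end{coro}

\begin{proof}
Use the parameters \eqref{eq:parameters}. In \eqref{eq:hypothesis}, the matrices $\widehat Q_t$ and $\widehat P_t$ have $O(N_t/\kappa^2)$ nonzero entries, and the vectors $v_y$ have at most $Ym_*$ entries in total. It remains to implement the inverses.

In Proposition \ref{prop:step} we have $0\preceq P\preceq I$ and $\|\widehat P-P\|\le\tau/4$. So the sparse matrix $T=I-(\widehat P+\tau)/2$ has norm at most $1-3\tau/8$, and $(\widehat P+\tau)^{-1}=\frac12\sum_{j\ge0}T^j$. Since $\|\widehat Q\|\le2$, there is an $\ell\lesssim\tau^{-1}\log(L/\epsilon)$ for which
\[
W'=\tfrac12\widehat Q\sum_{j<\ell}T^j\qquad\text{satisfies}\qquad\|W'-W\|\le\theta\sqrt\tau .
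\]
This map is computed by $O(\ell)$ sparse layers, and the setting selects a block of rows of $\widehat Q$ in the last of them. With $\Delta=\sigma'(E)-z$ we have $\|z\|\le1+\|\Delta\|$, so
\[
\|(W'-W)z\|\le\theta(\sqrt\tau+\|\Delta\|)\le2\theta(\|\Delta\|^2+\tau)^{1/2}.
\]
Thus \eqref{eq:step} holds for $W'$ with $1+10\theta$ in place of $1+8\theta$. The recursion in the proof of Theorem \ref{theo:entropy} now gives squared error at most $\eu^{9/4}L\tau\le4\epsilon^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

\begin{table}[h]
\centering
\caption{Dependence on $d$ per unknown operation, for independent settings and a final two-outcome measurement, under the conditions of Corollary \ref{coro:tight}.}\label{table}
\begin{tabular}{lccc}
\toprule
& State & Gate & Measurement\\
\midrule
Number of parameters & $d^2$ & $d^4$ & $d^2$\\
Entropy number and sample complexity & $\log d$ & $d\log d$ & $d$\\
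The same for classical devices & $\log d$ & $d\log d$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

Under independent settings, the advantage of prediction over tomography survives the loss of all calibration. It is largest for gates, as Table \ref{table} shows. At fixed depth and accuracy, and with enough settings for the lower bound to apply, a quantum device of dimension $d$ has the same order of sample complexity as a classical device with $d$ states. When whole transcripts must be learned, the optimal exponent of $d$ is two for both kinds of device.

Three matters are left open. First, the powers of $L$ and $1/\epsilon$ in our upper bounds exceed those in the lower bounds, so the gain over parameter counting requires $d$ to be large compared with $L/\epsilon$. Second, our learners search a finite cover and are not computationally efficient. Third, the theorems of \cite{Aar07,CHY15} allow arbitrary input distributions, whereas Theorem \ref{theo:entropy} needs independence between stages. For an arbitrary known design and a final two-outcome measurement, Proposition \ref{prop:lower} and Theorem \ref{theo:instrument} place the exponent of $d$ between one and two. We do not know whether correlated settings can raise it above one.

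\appendix
\section{Sample Complexity in Terms of a Finite Cover}\label{app:ls}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
For $h\in\mathcal{N}$, put $r_h=\|h-f_0\|_\mu^2$ and $\xi_h=(h(a)-o)^2-(f_0(a)-o)^2$. Then $|\xi_h|\le1$, $\Ex\xi_h=r_h$ and $\Ex\xi_h^2\le4r_h$. Let $\bar\xi_h$ be the sample mean of $\xi_h$, and let $\lambda=\log(2|\mathcal{N}|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $h$ satisfies
\[
|\bar\xi_h-r_h|\le C\big(\sqrt{r_h\lambda}+\lambda\big)\le r_h/2+C'\lambda .
\]
The function $\hat f$ minimises $\bar\xi_h$. Hence $r_{\hat f}/2-C'\lambda\le\bar\xi_{\hat f}\le\bar\xi_h\le3r_h/2+C'\lambda$ for every $h$, which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aar07} S. Aaronson. The learnability of quantum states. \emph{Proc. R. Soc. A} \textbf{463}, 3089--3114 (2007).

\bibitem{CHY15} H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh. The learnability of unknown quantum measurements. arXiv:1501.00559 (2015).

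\bibitem{Mer13} S. T. Merkel \emph{et al.} Self-consistent quantum process tomography. \emph{Phys. Rev. A} \textbf{87}, 062119 (2013).

\bibitem{Nie21} E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young and R. Blume-Kohout. Gate set tomography. \emph{Quantum} \textbf{5}, 557 (2021).

\bibitem{HFP22} H.-Y. Huang, S. T. Flammia and J. Preskill. Foundations for learning from noisy quantum experiments. arXiv:2204.13691 (2022).

\bibitem{BRK23} R. Brieger, I. Roth and M. Kliesch. Compressive gate set tomography. \emph{PRX Quantum} \textbf{4}, 010325 (2023).

\bibitem{CD20} M. C. Caro and I. Datta. Pseudo-dimension of quantum circuits. arXiv:2002.01490 (2020).

\bibitem{Car22} M. C. Caro \emph{et al.} Generalization in quantum machine learning from few training data. \emph{Nat. Commun.} \textbf{13}, 4919 (2022).

\bibitem{Raz24} A. Raza, M. C. Caro, J. Eisert and S. Khatri. Online learning of quantum processes. arXiv:2406.04250 (2024).

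\bibitem{SH14} C. J. Stark and A. W. Harrow. Compressibility of positive semidefinite factorizations and quantum models. arXiv:1412.7437 (2014).

\bibitem{SS05} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. \emph{Proc. COLT} (2005).

\bibitem{MBW10} A. Monras, A. Beige and K. Wiesner. Hidden quantum Markov models and non-adaptive read-out of many-body states. arXiv:1002.2337 (2010).

\bibitem{Fan23} M. Fanizza, N. Galke, J. Lumbreras, C. Rouz\'e and A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516 (2023).

\bibitem{Lum26} J. Lumbreras, R. C. Huang, Y. Hu, M. Fanizza and M. Gu. Reinforcement learning for quantum processes with memory. arXiv:2603.25138 (2026).

\bibitem{HW94} P. Hausladen and W. K. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.} \textbf{41}, 2385--2390 (1994).

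\bibitem{BK02} H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} \textbf{43}, 2097--2106 (2002).

\bibitem{BPP21} L. Banchi, J. Pereira and S. Pirandola. Generalization in quantum machine learning: a quantum information standpoint. \emph{PRX Quantum} \textbf{2}, 040321 (2021).

\bibitem{BSS12} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} \textbf{41}, 1704--1721 (2012).

\bibitem{CNW16} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{Proc. ICALP} (2016); arXiv:1507.02268.

\bibitem{AM15} A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{Adv. Neural Inf. Process. Syst.} \textbf{28} (2015).

\bibitem{Ose11} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} \textbf{33}, 2295--2317 (2011).

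\bibitem{LW17} C. Lancien and A. Winter. Approximating quantum channels by completely positive maps with small Kraus rank. arXiv:1711.00697 (2017).

\bibitem{Yat85} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} \textbf{13}, 768--774 (1985).

\bibitem{DL01} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer (2001).

\bibitem{Can20} C. L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457 (2020).

\end{thebibliography}

\end{document}
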